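\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Lower Bound for\\ 2-Union-Free Codes with Fast Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Union-free codes with fast decoding identify up to $d$ defectives among $n$ samples from $t$ non-adaptive tests in time $O(tn)$. For $d=2$, Vorobyev bounded their asymptotic rate from below by a max--min entropy expression with numerical value $0.3017$. We give a short self-contained proof of this bound, with the larger constant $(7-3\log_23)/(12-3\log_23)>0.3098$. It rests on one observation: in a cancellative family of $k$-sets, the union of two members contains at most $2^k$ members. No numerical optimization and no tail estimate is needed. One additional count raises the rate for $d=2$ to $0.3238$, which is above the known upper bound for $2$-disjunctive codes.
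\end{abstract}

\section{Introduction}\label{sec::intro}
In group testing, which goes back to Dorfman~\cite{dorfman}, a few defective samples have to be located among $n$ samples. A test is applied to a pool of samples and reveals only whether the pool contains a defective. We work in the combinatorial non-adaptive setting: all $t$ pools are fixed in advance, and every set of at most $d$ defectives must be recovered without error.

Kautz and Singleton~\cite{ks} proposed two kinds of codes for this task. \textit{Union-free codes} are exactly the designs for which recovery is possible, but exhaustive search takes time $O(tn^d)$. \textit{Disjunctive codes} satisfy a stronger condition and are decoded in time $O(tn)$. The \textit{strongly separable matrices} of Fan et al.~\cite{fan} form an intermediate class with the same decoding time. Another such class, \textit{union-free codes with fast decoding} (UFFD codes), is due to Vorobyev~\cite{vorobyev}, whose main theorem gives $2$-UFFD codes of rate $0.3017$. The method was extended to $d\geq3$ in~\cite{gpv}, where $0.3017$ is still the bound listed for $d=2$.

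The proof in~\cite{vorobyev}, the only one known to us, takes a random constant-weight matrix and controls three kinds of failure: two disjoint pairs of columns have the same Boolean sum, two overlapping pairs have the same Boolean sum, or some outcome covers too many columns. The first two lead to a max--min problem for two entropy expressions, which is solved numerically. The third is handled at the numerical optimum by a binomial tail estimate and a union bound.

We start instead from a cancellative family of $k$-sets, where the second kind of failure cannot occur. In such a family the union of two members contains at most $2^k$ members, for a one-line reason. If the family is large enough, this fact excludes the third kind of failure. It also bounds the number of failures of the first kind, and these are then removed by appending random rows and deleting at most half of the columns. The result is a $2$-UFFD code of rate above $0.3098$, and this implies the theorem of~\cite{vorobyev} in both its numerical and its max--min form.

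Two ingredients are borrowed, and we prove both in full. The cancellative family is that of Tolhuizen~\cite{tolhuizen}; see~\cite{fanghuang} for a recent account. The idea of appending random tails to a cancellative family is due to Coppersmith and Shearer~\cite{cs}. They combined an earlier family of Shearer~\cite{shearer} with the random construction of Frankl and F\"uredi~\cite{ff} to obtain $2$-union-free codes of rate $0.31349$, with no condition on decoding. Our contribution is to notice that, for Tolhuizen's family, the bound $2^k$ replaces all the estimates and gives fast decoding at the same time.

Section~\ref{sec::notation} fixes the terminology. Section~\ref{sec::main} contains the construction, and Section~\ref{sec::proof} derives the main theorem. Section~\ref{sec::refine}, which is not needed for that theorem, improves the rate for $d=2$ to $0.3238$. Section~\ref{sec::conclusion} has closing remarks.

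\section{Preliminaries}\label{sec::notation}
We write $[n]=\{1,\ldots,n\}$ and
$$
h(p)=-p\log_2p-(1-p)\log_2(1-p).
$$
The Boolean sum $\x\vee\y$ of two binary vectors is their coordinatewise OR, and $\x$ \textit{covers} $\y$ when $\x\vee\y=\x$. A \textit{code} of length $t$ and size $n$ is a binary $t\times n$ matrix. Its rows are the tests and its columns are the samples. The \textit{outcome} of a set of columns is their Boolean sum; the empty set has the zero outcome.

\begin{definition}[\cite{ks,vorobyev}]
A code of size $n$ is $d$-union-free if different sets of at most $d$ columns have different outcomes. It is a $d$-UFFD code if, in addition, each of these outcomes covers at most $n^{1/d}$ columns.
\end{definition}

To decode a $d$-UFFD code, one lists the covered columns and tries all subsets of the list of size at most $d$. This takes $O(tn)$ operations. If $n_{UFFD}(t,d)$ is the largest size of a $d$-UFFD code of length $t$, the asymptotic rate is
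$$
R_{UFFD}(d)=\limsup_{t\to\infty}\frac{\log_2 n_{UFFD}(t,d)}{t}.
$$
The rates $R_{UF}(d)$ and $R_D(d)$ are defined in the same way for $d$-union-free codes and for $d$-disjunctive codes, in which the outcome of $d$ columns never covers another column. Clearly
$$
R_D(d)\leq R_{UFFD}(d)\leq R_{UF}(d).
$$

\section{Union-free Codes from Cancellative Families}\label{sec::main}
From now on $k$ is a positive integer, and all families consist of $k$-element subsets of $[4k]$. The indicator vector of a set $A$ is denoted by $\x_A\in\{0,1\}^{4k}$.

\begin{definition}
A family $\F$ is cancellative if $A\cup B=A\cup B'$ implies $B=B'$ for all $A,B,B'\in\F$. A collision is an ordered quadruple $(A,B,A',B')$ of four distinct sets with $A\cup B=A'\cup B'$. We write $Q(\F)$ for the number of collisions in $\F$.
\end{definition}

The key observation is the following. It is a local form of the argument used in~\cite{ff} to bound the size of a cancellative family.

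\begin{proposition}\label{pr::local}
If $\F$ is cancellative and $A,B\in\F$, then $A\cup B$ contains at most $2^k$ members of $\F$. Moreover, $Q(\F)\leq 2^k|\F|^2$.
\end{proposition}
\begin{proof}
A member $X\subseteq A\cup B$ is determined by $A\cup X$, hence by $X\setminus A$, which is one of the $2^k$ subsets of $B$.

In a collision there are thus at most $|\F|^2$ choices for $(A,B)$ and then at most $2^k$ for $A'$. Finally, $B'$ is determined by $A'$ and $A'\cup B'=A\cup B$.
\end{proof}

Large cancellative families come from Tolhuizen's construction~\cite{tolhuizen}.

\begin{proposition}\label{pr::family}
There is a cancellative family of size at least
$$
M=2^{-k-2}\binom{4k}{k}.
$$
\end{proposition}
\begin{proof}
Choose $v_1,\ldots,v_{4k},u\in\mathbb{F}_2^{k+1}$ independently and uniformly, and put $v(S)=\sum_{i\in S}v_i$. Let $\F$ consist of the $k$-sets $A$ such that
\begin{enumerate}
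\item $v(S)\neq0$ for every nonempty $S\subseteq A$;
\item $v(A)=u$.
\end{enumerate}
The first condition fails with probability at most $2^k\cdot2^{-k-1}=1/2$. Given $v_1,\ldots,v_{4k}$, the second holds with probability $2^{-k-1}$. Hence $\E|\F|\geq M$.

The family $\F$ is always cancellative. Indeed, if $A\cup B=A\cup B'$ for $A,B,B'\in\F$, then the symmetric difference $S=B\triangle B'$ lies in $A$ and has $v(S)=u+u=0$. So $S$ is empty.
\end{proof}

It remains to get rid of the collisions. As in~\cite{cs}, we append random tails.

\begin{proposition}\label{pr::tails}
Let $\F$ be cancellative and let $s$ be a positive integer. There is a $2$-union-free code of length $4k+s$ and size
$$
n\geq|\F|-2^{-s}Q(\F),
$$
which is a $2$-UFFD code if $n\geq4^k$.
\end{proposition}
\begin{proof}
For $A\in\F$ form the column $\cc_A=(\x_A,\y_A)$, where all bits of all tails $\y_A\in\{0,1\}^s$ are independent and equal to $0$ with probability $1/\sqrt2$. The Boolean sum of two independent tails is uniform on $\{0,1\}^s$. So each collision satisfies
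\begin{equation}\label{eq::equal}
\cc_A\vee\cc_B=\cc_{A'}\vee\cc_{B'}
\end{equation}
with probability $2^{-s}$. Fix tails for which at most $2^{-s}Q(\F)$ collisions satisfy~\eqref{eq::equal}, and delete one column from each of these collisions.

Suppose that two different sets of at most two remaining columns have the same outcome. All columns are nonzero, so neither set is empty. Index the sets by $\{A,B\}$ and $\{A',B'\}$, allowing $A=B$ and $A'=B'$. Then $A\cup B=A'\cup B'$. The two index sets have no common member, since otherwise they would coincide by cancellativity. If $A=B$, then $A'\subseteq A$, and so $A'=A$, which we have just excluded. Thus $A\neq B$, and likewise $A'\neq B'$. We have found a collision satisfying~\eqref{eq::equal} with no deleted column, a contradiction.

Finally, $\cc_A\vee\cc_B$ covers $\cc_X$ only if $X\subseteq A\cup B$. By Proposition~\ref{pr::local} it covers at most $2^k$ columns, and $2^k\leq\sqrt n$ when $n\geq4^k$.
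\end{proof}

\section{Lower bound for $d=2$}\label{sec::proof}
For two defectives, the results of~\cite{cs} and of~\cite{eff,dr} give
$$
0.31349\leq R_{UF}(2)\leq0.4998,
$$
$$
R_D(2)\leq\log_2(5/4)<0.3220.
$$
The theorem of~\cite{vorobyev} states that $R_{UFFD}(2)\geq0.3017$ and, more precisely, that $R_{UFFD}(2)$ is at least
$$
R^*=\sup_{0<p<1}\min\bigl(R_0(p),R_1(p)\bigr).
$$
Here
\begin{align*}
R_0(p)&=\inf_{\alpha}\frac{4h(p)-2\alpha h(\frac p\alpha)-2ph(\frac{\alpha-p}{p})-h(\alpha)}{3},\\
R_1(p)&=\inf_{\alpha}\frac{2h(p)-2ph(\frac{\alpha-p}{p})-(1-p)h(\frac{\alpha-p}{1-p})}{2},
\end{align*}
and both infima are over $p<\alpha<\min(2p,1)$. Both statements are contained in the next theorem, in which
$$
\lambda=4h(1/4)-1=7-3\log_23=2.2451\ldots
$$

\begin{theorem}\label{th::main}
$$
R_{UFFD}(2)\geq\frac{\lambda}{5+\lambda}>0.3098>R^*.
$$
\end{theorem}
\begin{proof}
By Proposition~\ref{pr::family}, after passing to a subfamily, there is a cancellative family $\F$ of size $N=\lceil M\rceil$. Stirling's formula gives $\log_2N=(\lambda+o(1))k$ as $k\to\infty$. Take
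$$
s=\lceil\log_2N\rceil+k+1.
$$
Then $2^{-s}Q(\F)\leq N/2$ by Proposition~\ref{pr::local}. So Proposition~\ref{pr::tails} yields a code of size $n\geq N/2$ and length $4k+s=(5+\lambda+o(1))k$. As $\lambda>2$, we have $n\geq4^k$ for large $k$, and the code is a $2$-UFFD code. Hence $R_{UFFD}(2)\geq\lambda/(5+\lambda)>0.3098$.

It only remains to compare this constant with $R^*$. Put $q=1-p$ and substitute the admissible value $\alpha=p+pq$ into the formula for $R_1$. This gives $R_1(p)\leq qh(p)/2$. The concave function $h$ lies below its tangent at $0.3$, that is,
$$
h(p)\leq\log_2\tfrac{10}{3}-q\log_2\tfrac73\leq1.737-1.222\,q.
$$
Therefore, for every $p$,
$$
R_1(p)\leq\frac{q(1.737-1.222\,q)}{2}\leq\frac{1.737^2}{8\cdot1.222}<0.309,
$$
and so $R^*<0.3098$.
\end{proof}

\section{A Refinement for $d=2$}\label{sec::refine}
Proposition~\ref{pr::local} holds for every cancellative family. For the random family of Proposition~\ref{pr::family} there is a better bound on the number of collisions, which allows shorter tails.

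\begin{theorem}\label{th::refined}
$R_{UF}(2)\geq R_{UFFD}(2)>0.3238$. In particular, $R_{UFFD}(2)>R_D(2)$.
\end{theorem}

To our knowledge, the best earlier lower bound on $R_{UF}(2)$ is the value $0.31349$ from~\cite{cs}.

\begin{proof}
Let $\F$ be the random family from the proof of Proposition~\ref{pr::family}, so that $\E|\F|\geq M$. Fix a collision $(A,B,A',B')$ of $k$-subsets of $[4k]$. If it lies in $\F$, then $v(X)+u=0$ for each of its four sets $X$. These are linear equations in $v_1,\ldots,v_{4k},u$ with coefficient vectors $(\x_X,1)$. They hold with probability $2^{-\rho(k+1)}\leq2^{-\rho k}$, where $\rho$ is the rank of the four vectors over $\mathbb{F}_2$. The vectors are distinct and end in $1$, so no one, two or three of them sum to zero. Thus $\rho=3$ if all four sum to zero, and $\rho=4$ otherwise.

View a collision as the $4k\times4$ matrix with columns $\x_A,\x_B,\x_{A'},\x_{B'}$. It has $4k$ ones, and each row $(a,b,a',b')$ satisfies $a\vee b=a'\vee b'$. Counted by their number of ones, the possible rows have generating polynomial
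$$
f(z)=1+(2z+z^2)^2.
$$
So the number of collisions is at most the coefficient of $z^{4k}$ in $f(z)^{4k}$, which is at most $(f(z)/z)^{4k}$ for every $z>0$. If $\rho=3$, every row has an even number of ones, and $f$ can be replaced by $g(z)=1+4z^2+z^4$. Taking $z=1/3$ for $f$ and $z=1/2$ for $g$, we get
$$
\E Q(\F)\leq2^{-4k}\left(\tfrac{130}{27}\right)^{4k}+2^{-3k}\left(\tfrac{33}{8}\right)^{4k}\leq2\cdot36.2^k.
$$

Let $s=\lceil\log_2(4\cdot36.2^k/M)\rceil$. Then $|\F|-2^{-s}Q(\F)$ has expectation at least $M/2$, so it is at least $M/2$ for some $\F$. For large $k$ we have $M/2\geq4^k$, and Proposition~\ref{pr::tails} gives a $2$-UFFD code of size at least $M/2$ and length $4k+s$. Hence
$$
R_{UFFD}(2)\geq\frac{\lambda}{4+\log_236.2-\lambda}>\frac{2.2451}{6.9329}>0.3238.
$$
The last claim follows from the bound $R_D(2)<0.3220$ quoted in Section~\ref{sec::proof}.
\end{proof}

\section{Conclusion}\label{sec::conclusion}
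The lower bound of~\cite{vorobyev} for two defectives follows, with a better constant, from the fact that a union of two members of a cancellative family of $k$-sets contains at most $2^k$ members. Counting collisions more carefully in the same construction shows that $2$-UFFD codes have a strictly larger asymptotic rate than $2$-disjunctive codes. We have not optimized the parameters, and we do not know whether $R_{UFFD}(2)=R_{UF}(2)$.

\end{document}
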